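# A Short Proof of Consistency for Partition-Based Estimators of Epistemic Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Melo, Varoquaux and Le Morvan estimate the grouping loss and the excess decision risk of a classifier by averaging its residuals over a partition. Their main theoretical result is that both estimators are consistent when these local averages are, provided, for the grouping loss, that there are $o(\sqrt n)$ regions for $n$ samples. We give a short, self-contained proof. The grouping loss estimator is an average of residuals multiplied by leave-one-out predictions, and in this form one triangle inequality bounds its error. The risk estimator is a hinge function of the local average, so its error is bounded by a Lipschitz inequality. The shorter argument also proves more: it needs no condition on the number of regions, and it gives an explicit finite-sample bound in $L_2$.

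## 1 Introduction: why local averages suffice for an audit

Suppose a classifier announces a 50% risk to a group of patients, and half of them fall ill. The score is calibrated. Yet the patients' records might have separated them into a group at 10% risk and a group at 90% risk. The *grouping loss* measures this unused information (Kull & Flach, 2015; Perez-Lebel et al., 2023). The *excess decision risk* measures the cost of acting on the scores in place of the true probabilities (Perez-Lebel et al., 2025).

Melo et al. estimate both quantities from local averages of residuals and prove that their estimators are consistent. Their proof for the grouping loss controls the empirical frequency of every region and treats the estimator's bias correction as a further error. Both steps become more costly as regions are added. Their proof for the risk enumerates the positions of three scores relative to their thresholds.

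Is either kind of bookkeeping needed? Neither is, once each estimator is written in a suitable form. This note provides:

- **A direct proof for the grouping loss**: The bias correction removes each sample from its own local average. Using this fact, we bound the error without estimating any region's probability or counting regions.
- **A Lipschitz proof for the decision risk**: The true and estimated risks are two values of the same hinge function.
- **A stronger statement**: The growth condition on the partition disappears, and convergence of the grouping loss estimator improves from $L_1$ to $L_2$.

## 2 Background and related work

**Notations** Let $(X,Y)\in\mathcal X\times\{0,1\}$, let $f:\mathcal X\to[0,1]$ be a classifier, and set $f^*(X)=\mathbb E[Y\mid X]$ and $c\circ f(X)=\mathbb E[Y\mid f(X)]$. The residual and its regression function are

$$R=Y-c\circ f(X)\in[-1,1],\qquad r(X)=\mathbb E[R\mid X]=f^*(X)-c\circ f(X).$$

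The sample $(X_i,R_i)_{i=1}^n$ consists of independent copies of $(X,R)$, also independent of $(X,R)$ itself. We write $\|Z\|=(\mathbb E Z^2)^{1/2}$, with the expectation taken over all randomness.

### 2.1 Grouping loss and excess decision risk

For the Brier score, the grouping loss is

$$\mathrm{GL}\overset{\text{def}}{=}\mathbb E[r(X)^2]=\mathbb E[R\,r(X)],\tag{1}$$

where the second equality follows by conditioning on $X$.

Let $\Lambda_{d,y}$ be the cost of decision $d$ when the label is $y$. Put

$$\Lambda_\Delta=\Lambda_{1,0}+\Lambda_{0,1}-\Lambda_{0,0}-\Lambda_{1,1},\qquad t^*=\frac{\Lambda_{1,0}-\Lambda_{0,0}}{\Lambda_\Delta},$$

where $\Lambda_\Delta\neq0$. Decision $d$ has expected cost $C_d(x)=\Lambda_{d,0}(1-f^*(x))+\Lambda_{d,1}f^*(x)$ at $x$. Given a threshold $t$, the classifier decides $\delta(x)=\mathbf 1_{f(x)\ge t}$, while the oracle decides $\delta^*(x)=\mathbf 1_{f^*(x)\ge t^*}$. The excess decision risk is

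$$\mathcal R(x)\overset{\text{def}}{=}C_{\delta(x)}(x)-C_{\delta^*(x)}(x).$$

### 2.2 Partition-based estimators

For each $n$, fix a measurable partition $\mathcal L_1,\dots,\mathcal L_{J_n}$ of $\mathcal X$. Let $n_j$ be the number of sample points in $\mathcal L_j$. Let $\hat r_j$ be the mean of their residuals, and $\hat v_j$ their sample variance with denominator $n_j-1$. An empty average is $0$. The *partitioning estimate* is $\hat r(x)=\hat r_j$ for $x\in\mathcal L_j$, and its error is

$$\varepsilon_n\overset{\text{def}}{=}\|\hat r(X)-r(X)\|.$$

With $\hat f=c\circ f+\hat r$, the estimators of Melo et al. are

$$\widehat{\mathrm{GL}}=\sum_{j:\,n_j\ge2}\frac{n_j}{n}\Big(\hat r_j^2-\frac{\hat v_j}{n_j}\Big),\tag{2}$$

$$\widehat{\mathcal R}(x)=\begin{cases}\Lambda_\Delta\,|\hat f(x)-t^*|&\text{if }\mathbf 1_{\hat f(x)\ge t^*}\ne\delta(x),\\0&\text{otherwise.}\end{cases}\tag{3}$$

The sum in (2) omits the regions where $\hat v_j$ is undefined. Section 3.3 shows that the following theorem does not depend on this convention.

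**Theorem 1** (Consistency; Melo et al., Propositions 4 and 7)**.** *Suppose that $\varepsilon_n\to0$.*

1. *If $J_n/\sqrt n\to0$, then $\mathbb E|\widehat{\mathrm{GL}}-\mathrm{GL}|\to0$.*
2. *We have $\mathbb E|\widehat{\mathcal R}(X)-\mathcal R(X)|^2\to0$.*

*In particular, if $\hat r$ is weakly universally consistent in $L_2$, so that $\varepsilon_n\to0$ for every distribution, these conclusions hold for every distribution.*

### 2.3 Related work

**Grouping Loss and Calibration Error** The closest work is Appendix A of Melo et al., which contains the only earlier proof of Theorem 1 that we know. Their debiasing builds on Perez-Lebel et al. (2023). Related debiased estimators of calibration error appear in Kumar et al. (2019) and Lee et al. (2023). Sun et al. (2024) study the analogue of (2) as a sum of within-bin U-statistics, and prove limit laws by Poissonization under smoothness conditions. Chatterjee & Barber (2026) bound the bias and fluctuations of the uncorrected binned estimator.

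**Leave-One-Out Estimation** The devices used here are known. Estimating $\mathbb E[r(X)^2]$ by multiplying responses with predictions fitted on other data is the approach of Györfi & Walk (2015) and Devroye et al. (2018). Kline et al. (2020) show that a bias-corrected quadratic form equals a leave-one-out covariance, and identity (5) below is the case of group means. Their consistency result concerns fixed-design linear models with leverages bounded away from one. Arguing by symmetry and the small effect of one observation is standard in the study of leave-one-out errors (Devroye & Wagner, 1979; Bousquet & Elisseeff, 2002). Our contribution is to combine these ideas into a short proof of Theorem 1.

**Excess Risk of Threshold Rules** The formula for excess risk in terms of distance to the threshold is classical (Devroye et al., 1996, Theorem 2.2). Perez-Lebel et al. (2025) give a version for general costs. We rederive the formula, so no proof below relies on any of these works.

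## 3 Finite-sample control of the two estimators

We bound the error of each estimator by $\varepsilon_n$, for every $n$, every partition and every distribution. Theorem 1 follows by letting $n\to\infty$.

### 3.1 Grouping loss: a leave-one-out average

**Proposition 1** (Error of the grouping loss estimator, A.1)**.**

$$\|\widehat{\mathrm{GL}}-\mathrm{GL}\|\le\frac2n+\varepsilon_n+\sqrt{\frac{\mathrm{GL}}{n}}.\tag{4}$$

Since $\mathrm{GL}\le1$ and $\mathbb E|Z|\le\|Z\|$, this gives part 1 of Theorem 1 with no condition on $J_n$.

To see why (4) holds, let $m_i$ be the mean residual of the *other* sample points in the region of $X_i$. Then

$$\widehat{\mathrm{GL}}=\frac1n\sum_{i=1}^nR_i\,m_i.\tag{5}$$

This is the empirical version of (1), with $m_i$ in place of $r(X_i)$. Each $m_i$ is an out-of-sample prediction, and $\varepsilon_n$ measures the error of such predictions. The only mismatch is that $m_i$ is fitted on $n-1$ points instead of $n$, which costs $2/n$.

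### 3.2 Excess risk: a hinge function

**Proposition 2** (Error of the risk estimator, A.2)**.** *For every $x\in\mathcal X$,*

$$|\widehat{\mathcal R}(x)-\mathcal R(x)|\le|\Lambda_\Delta|\,|\hat r(x)-r(x)|.\tag{6}$$

*Consequently, $\|\widehat{\mathcal R}(X)-\mathcal R(X)\|\le|\Lambda_\Delta|\,\varepsilon_n$.*

This gives part 2 of Theorem 1. Inequality (6) is also Proposition 6 of Melo et al. It holds because, once the classifier's decision is fixed, the risk vanishes on one side of $t^*$ and is linear on the other.

### 3.3 The bounds in practice

**Learned partitions** - As in Melo et al., the partition must not depend on the evaluation sample. It may be learned on independent data, as with an honest tree. Both proofs then apply unchanged, with expectations also taken over the partition.

**Nearly empty regions** - One could keep the regions with $n_j=1$ in (2), assigning them any value $\hat v_j\in[0,1]$. This changes $\widehat{\mathrm{GL}}$ by at most $J_n/n$. One could also give empty averages another fixed value in $[-1,1]$. Then (5) holds up to $J_n/n$, and the rest of the proof is unchanged. These errors vanish under the hypothesis of part 1, so Theorem 1 is proved under all these conventions.

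## 4 Comparison of the proofs

| Step | Melo et al., Appendices A.3–A.6 | This note |
|---|---|---|
| Grouping loss argument | Two lemmas, with three uses of Cauchy–Schwarz | One identity and one triangle inequality |
| Region frequencies | A binomial variance bound, summed over regions | Not needed |
| Bias correction | Bounded as an additional error | Absorbed exactly in (5) |
| Risk argument | An imported identity, three cases, then eight cases | One hinge function |
| Condition on regions | $J_n/\sqrt n\to0$ | None |
| Convergence of $\widehat{\mathrm{GL}}$ | $L_1$ | $L_2$ |

The original argument for the grouping loss can be written more compactly, and one more use of Cauchy–Schwarz relaxes its condition to $J_n/n\to0$. It must still control the frequency errors and the variance corrections across all regions. Identity (5) removes both tasks. Our only auxiliary construction is one extra sample point.

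Dropping the growth condition matters for the intended application. The analysis of honest trees in Appendix A.7 of Melo et al. yields $J_n/n\to0$, whereas their Proposition 4 asks for $J_n/\sqrt n\to0$. Proposition 1 applies as soon as the honest tree is consistent.

## 5 Conclusion: one regression error controls both estimators

Both estimators inherit their accuracy from the local averages on which they are built. The grouping loss estimator is linear in the leave-one-out predictions, and the risk estimator is Lipschitz in the fitted prediction. These two facts prove the consistency theorem in full, and show that its restriction on the number of regions is unnecessary.

## References

Olivier Bousquet and André Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

Anirban Chatterjee and Rina Foygel Barber. A ranking approach for measuring calibration. arXiv:2609.13100, 2026.

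Luc Devroye and Terry Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25(2):202–207, 1979.

Luc Devroye, László Györfi, and Gábor Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

Luc Devroye, László Györfi, Gábor Lugosi, and Harro Walk. A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics*, 12(1):1752–1778, 2018.

László Györfi and Harro Walk. On the asymptotic normality of an estimate of a regression functional. *Journal of Machine Learning Research*, 16:1863–1877, 2015.

Patrick Kline, Raffaele Saggio, and Mikkel Sølvsten. Leave-out estimation of variance components. *Econometrica*, 88(5), 2020. arXiv:1806.01494.

Meelis Kull and Peter Flach. Novel decompositions of proper scoring rules for classification: Score adjustment as precursor to calibration. In *ECML PKDD*, pp. 68–85, 2015.

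Ananya Kumar, Percy Liang, and Tengyu Ma. Verified uncertainty calibration. In *NeurIPS*, 2019.

Donghwan Lee, Xinmeng Huang, Hamed Hassani, and Edgar Dobriban. T-Cal: An optimal test for the calibration of predictive models. *Journal of Machine Learning Research*, 24, 2023.

Sébastien Melo, Gaël Varoquaux, and Marine Le Morvan. Epistemic uncertainty quantification to improve decisions from black-box models.

Alexandre Perez-Lebel, Marine Le Morvan, and Gaël Varoquaux. Beyond calibration: Estimating the grouping loss of modern neural networks. In *ICLR*, 2023.

Alexandre Perez-Lebel, Gaël Varoquaux, Sanmi Koyejo, Matthieu Doutreligne, and Marine Le Morvan. Decision from suboptimal classifiers: Excess risk pre- and post-calibration. In *AISTATS*, pp. 2395–2403, 2025.

Yan Sun, Pratik Chaudhari, Ian J. Barnett, and Edgar Dobriban. A confidence interval for the $\ell_2$ expected calibration error. arXiv:2408.08998, 2024.

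## Appendix A Proofs

### A.1 Proof of Proposition 1: Error of the grouping loss estimator

**Proposition 1.** $\ \|\widehat{\mathrm{GL}}-\mathrm{GL}\|\le 2/n+\varepsilon_n+\sqrt{\mathrm{GL}/n}$.

*Proof.* In a region with $n_j=k\ge2$ points, let $S$ be the sum of the residuals and $Q$ the sum of their squares. There $m_i=(S-R_i)/(k-1)$, so

$$k\hat r_j^2-\hat v_j=\frac{S^2}{k}-\frac{Q-S^2/k}{k-1}=\frac{S^2-Q}{k-1}=\sum_{i:\,X_i\in\mathcal L_j}R_i\,m_i.$$

A point alone in its region has $m_i=0$. Summing over regions and dividing by $n$ gives (5).

Add an independent copy $(X_0,R_0)$ to the sample, and let $\tilde m_i$ be $m_i$ recomputed with this extra point. With sums over $i=1,\dots,n$,

$$\begin{aligned}
\widehat{\mathrm{GL}}-\mathrm{GL}={}&\frac1n\sum_iR_i\,(m_i-\tilde m_i)&&(7)\\
&+\frac1n\sum_iR_i\,\big(\tilde m_i-r(X_i)\big)&&(8)\\
&+\frac1n\sum_i\big(R_i\,r(X_i)-\mathrm{GL}\big).&&(9)
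\end{aligned}$$

We bound each line using $|R_i|\le1$.

(7): Only the $k$ original points in the region of $X_0$, if any, are affected. For each of them, $|\tilde m_i-m_i|=|R_0-m_i|/k\le2/k$. This line is therefore at most $2/n$ in absolute value.

(8): The value $\tilde m_i$ is the partitioning estimate at $X_i$, fitted on the $n$ other points. So $(X_i,\tilde m_i)$ has the law of $(X,\hat r(X))$, and this line has norm at most $\varepsilon_n$.

(9): The terms are independent, are centered by (1), and have variance at most $\mathbb E[R^2r(X)^2]\le\mathrm{GL}$. This line has norm at most $\sqrt{\mathrm{GL}/n}$.

The triangle inequality gives the result. $\square$

### A.2 Proof of Proposition 2: Error of the risk estimator

**Proposition 2.** *For every $x$, $|\widehat{\mathcal R}(x)-\mathcal R(x)|\le|\Lambda_\Delta|\,|\hat r(x)-r(x)|$. Consequently, $\|\widehat{\mathcal R}(X)-\mathcal R(X)\|\le|\Lambda_\Delta|\,\varepsilon_n$.*

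*Proof.* Fix $x$ and let $h(u)=(\mathbf 1_{u\ge0}-\delta(x))\,u$. This function is either $\max(u,0)$ or $\max(-u,0)$, so it is $1$-Lipschitz. We have

$$\begin{aligned}
\mathcal R(x)&=\Lambda_\Delta\,h\big(f^*(x)-t^*\big),&&(10)\\
\widehat{\mathcal R}(x)&=\Lambda_\Delta\,h\big(\hat f(x)-t^*\big).&&(11)
\end{aligned}$$

(10): Decisions are binary, so $\mathcal R(x)=(\delta^*(x)-\delta(x))\,(C_0(x)-C_1(x))$. Expanding the costs gives $C_0(x)-C_1(x)=\Lambda_\Delta(f^*(x)-t^*)$.

(11): This is definition (3), since $h(u)$ equals $|u|$ when $\mathbf 1_{u\ge0}\ne\delta(x)$ and $0$ otherwise.

The two arguments of $h$ differ by $\hat f(x)-f^*(x)=\hat r(x)-r(x)$, which proves the pointwise bound. Setting $x=X$ and taking norms proves the second claim. $\square$
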